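\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Proof for Low-Rank Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a low-rank linear bandit, the arms are $d_1\times d_2$ matrices and the mean reward is a linear function whose coefficient matrix has rank at most $r$. The main theorem of \citet{lu} states that their algorithm LowLOC has regret $\widetilde O((d_1+d_2)^{3/2}\sqrt{rT\log(1/\delta)})$ with probability $1-\delta$. We give a short, self-contained proof for the same algorithm, tuning and assumptions. The proof follows the weight that the algorithm gives to the expert nearest the truth. A negative power of this weight yields a supermartingale, and one application of Markov's inequality then validates all the confidence sets. No online regret bound, online-to-confidence-set conversion, union bound or maximal inequality is needed. The argument also covers the generalized linear algorithm LowGLOC.
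\end{abstract}

\section{Introduction}
Low-rank bandits model decisions whose features are naturally arranged in a matrix. For $T$ rounds, a learner selects an arm $X_t\in\R^{d_1\times d_2}$ and receives a reward with mean $\mu(\ip{X_t}{\Theta^*})$. The link $\mu$ is known, and the unknown $\Theta^*$ has rank at most $r$. Treating $\Theta^*$ as an unstructured vector gives regret $\widetilde O(d_1d_2\sqrt T)$ \citep{ay11}.

\citet{lu} reduced this to $\widetilde O((d_1+d_2)^{3/2}\sqrt{rT})$, with no condition on the shape of the arm set or on the smallest nonzero singular value of $\Theta^*$. Their algorithm LowLOC runs the exponentially weighted average forecaster (EW) on a net of low-rank matrices, and acts optimistically over a confidence set built from the forecasts. They validate this set in four steps:
\begin{enumerate}
\item[(a)] bound all $T$ rewards by a union bound;
\item[(b)] on that event, apply the regret bound of EW for exp-concave losses;
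\item[(c)] use the reward bound again to pass from the net to all low-rank matrices;
\item[(d)] convert regret into estimation error by the theorem of \citet{ay12}, which rests on a self-normalized martingale inequality.
\end{enumerate}
Only the estimation error matters for the confidence set, which suggests a question:
\begin{center}
\emph{Can we bound the estimation error of EW without ever bounding its regret?}
\end{center}

Our contributions are as follows.
\begin{enumerate}
\item We replace all of (a)--(d) by one lemma (Lemma~\ref{lem:ew}). Its proof consists of the two one-round computations \eqref{eq:mgf} and \eqref{eq:step}, which use only the definition of sub-Gaussian noise and Jensen's inequality.
\item We deduce Theorem 1 of \citet{lu} with explicit constants (Theorem~\ref{thm:main}). The other two ingredients, a volume count and a determinant bound, are standard and deterministic. We prove both, so Appendix~\ref{app:main} contains the entire argument.
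\item We show that the same computation handles the generalized linear algorithm LowGLOC (Theorem~\ref{thm:glm}). In both settings it also permits a constant learning rate, which removes a logarithmic factor from the original guarantee.
\end{enumerate}

\section{Related Work}
Our starting point is \citet{lu}, who extended the bilinear model of \citet{jun19} to arms of any rank. The algorithms analyzed below, including the use of EW on a low-rank net, are theirs. The closest later work is that of \citet{clerico} and \citet{kirschner}, who derive online-to-confidence-set conversions from Ville's maximal inequality and also develop versions for the logarithmic loss. Using such a conversion in step (d) gives the shortest earlier route to the LowLOC theorem that we know. It still takes a regret bound for the forecaster as input, so steps (a)--(c) remain.

Other algorithms reach the same rate. One can combine a low-rank covering bound with the least-squares confidence sets of \citet{russo}; see also rO-UCB \citep{jang} for bilinear arms. The least-squares analysis uses a maximal inequality for each net point, a union bound over the net, and a further bound on the size of the noise to control discretization. Our proof needs none of the three, and with a constant learning rate it gives a radius of the same order. Feel-Good Thompson sampling \citep{zhang} combines exponential weights with a decoupling inequality and bounds the expected regret. These results do not concern LowLOC itself.

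The ideas behind Lemma~\ref{lem:ew} come from sequence prediction and aggregation. \citet[Lemma 4]{hutter}, using a construction of \citet{vovk}, bound an exponential moment of the cumulative Hellinger error of a Bayes mixture in terms of the prior weight of the truth. Our lemma is an analogue for squared error, in which the noise law is unknown and the truth need not be among the experts. Averaging over the noise before appealing to concavity is the ``exponential concavity in the mean'' of \citet[Theorem 4.2]{juditsky}, who bound expected risk for i.i.d.\ data. \citet{zhang} likewise bounds the expected squared error of exponential weights under sub-Gaussian noise. For an exact likelihood, the prior-to-posterior ratio at the true parameter is the martingale used by \citet{waudby}. What we add is the choice of potential: a suitable power of this ratio, taken at the nearest net point, handles the noise, the discretization and the original tuning of LowLOC at once.

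\section{Preliminaries}
We work in the setting of \citet{lu}.

\subsection{Low-rank Linear Bandit}
The arm set $\mathcal X\subset\R^{d_1\times d_2}$ lies in the Frobenius unit ball. As usual we take it to be closed, so that maxima are attained. The unknown parameter $\Theta^*$ belongs to
\[
S_r=\{\Theta\in\R^{d_1\times d_2}:\ \|\Theta\|_F\le1,\ \operatorname{rank}(\Theta)\le r\},\qquad 1\le r\le\min\{d_1,d_2\}.
\]
Pulling $X_t$ returns $y_t=\ip{X_t}{\Theta^*}+\varepsilon_t$, where $\ip AB=\operatorname{tr}(A^\top B)$. We write $\E_t$ for expectation given the first $t-1$ rounds and $X_t$. The noise is $1$-sub-Gaussian, meaning that $\E_t e^{a\varepsilon_t}\le e^{a^2/2}$ for all real $a$. If $X^*$ maximizes $\ip X{\Theta^*}$ over $\mathcal X$, the regret is
\[
R_T=\sum_{t=1}^T\ip{X^*-X_t}{\Theta^*}.
\]

\subsection{Generalized Low-rank Linear Bandit}
Here $y_t=\mu(\ip{X_t}{\Theta^*})+\varepsilon_t$, where $\mu=m'$ for a known function $m$, and
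\[
R_T=\sum_{t=1}^T\big[\mu(\ip{X^*}{\Theta^*})-\mu(\ip{X_t}{\Theta^*})\big].
\]
We need only the following properties of the exponential family model of \citet{lu}, whose noise parameter $R$ we call $\sigma$.

\begin{assumption}\label{as:link}
The link $\mu$ is continuous on $[-1,1]$, with $0<\kappa_\mu\le\mu'\le L_\mu$ on $(-1,1)$ and $|\mu(0)|\le c_\mu$. The noise satisfies $\E_te^{a\varepsilon_t}\le e^{\sigma^2a^2/2}$ for all real $a$, where $0<\sigma^2\le L_\mu$.
\end{assumption}

\paragraph{Other notations.}
A $\frac1T$-net of $S_r$ is a subset of $S_r$ that comes within Frobenius distance $1/T$ of every point of $S_r$. The symbol $\widetilde O$ hides logarithmic factors in $d_1,d_2,r,T$ and, in the generalized setting, in the constants of the link.

\section{Low-rank Linear Bandit with Online Computation}
\begin{algorithm}[t]
\caption{LowLOC \citep{lu}}\label{alg}
\begin{algorithmic}[1]
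\STATE \textbf{Input:} arm set $\mathcal X$, horizon $T$, a $\frac1T$-net $\{\Theta_1,\dots,\Theta_N\}$ of $S_r$, learning rate $\eta$, radii $\beta_1,\dots,\beta_T$.
\STATE Set $\mathcal C_0=\{\Theta:\|\Theta\|_F\le1\}$ and $p_{1,i}=1/N$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE Let $(X_t,\widetilde\Theta_t)$ maximize $\ip X\Theta$ over $\mathcal X\times\mathcal C_{t-1}$. Pull $X_t$ and observe $y_t$.
\STATE Set $\hat y_t=\sum_i p_{t,i}\ip{X_t}{\Theta_i}$.
\STATE Update the probabilities by $p_{t+1,i}\propto p_{t,i}\exp\big(-\eta\,\ell_t(\ip{X_t}{\Theta_i})\big)$, where $\ell_t(z)=(y_t-z)^2$.
\STATE Set $\mathcal C_t=\big\{\Theta\in\R^{d_1\times d_2}:\|\Theta\|_F^2+\sum_{s=1}^t(\hat y_s-\ip{X_s}{\Theta})^2\le1+\beta_t\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} restates LowLOC. Ties are broken measurably, and an arbitrary arm is pulled if the confidence set is empty. Put $H=(d_1+d_2+1)r\log(9T)$ and $g=\sqrt{2\log(2T/\delta)}$. The \emph{original tuning} uses a net with $\log N\le H$ and\footnote{The construction of \citet{lu} calls for a non-decreasing upper bound $B_t$ on the regret of EW, and refers to their Lemma 2 for it. We take this to mean the numerical bound proved there, which is $B$, rather than the realized regret, which need not be monotone. Our proof applies unchanged to any $B_t\in[\eta^{-1}\log N,\,B]$.}
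\begin{equation}\label{eq:tuning}
\eta=\frac1{2(2+g)^2},\qquad B=\frac H\eta+2+2g,\qquad
\beta_t=1+2B+32\log\frac{\sqrt8+\sqrt{1+B}}{\delta}.
\end{equation}
We state the result first and then describe its ingredients.

\begin{thm}[Regret of LowLOC]\label{thm:main}
Let $\delta\in(0,0.25]$ and $0<\eta\le1/4$, and suppose that
\[
\beta_*:=\frac{2\log N}{\eta}+8\log\frac e\delta\ \le\ \beta_t\ \le\ \beta\qquad\text{for all }t.
\]
Then, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
R_T\le2\sqrt{(1+\beta)\,d_1d_2T\log_2\Big(1+\frac T{d_1d_2}\Big)}.
\]
The original tuning meets these conditions and gives
\[
R_T=\widetilde O\Big((d_1+d_2)^{3/2}\sqrt{rT}\sqrt{\log(1/\delta)}\Big).
\]
\end{thm}

The last assertion is Theorem 1 of \citet{lu}. One may also take $\eta=1/4$ and $\beta_t=8\log(eN/\delta)$. The radius is then of order $H+\log(1/\delta)$, compared with $H\log(T/\delta)$ in \eqref{eq:tuning}.

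\subsection{Optimism and the Confidence Set}
The first ingredient is the elliptical potential argument \citep{dani,ay11,ay12}. It holds for any forecasts $\hat y_t$ and involves no probability.

\begin{lemma}[Regret Given Valid Confidence Sets]\label{lem:ofu}
If $\Theta^*\in\mathcal C_t$ and $0\le\beta_t\le\beta$ for all $t\le T$, then
\[
\sum_{t=1}^T\ip{X^*-X_t}{\Theta^*}\le2\sqrt{(1+\beta)\,d_1d_2T\log_2\Big(1+\frac T{d_1d_2}\Big)}.
\]
\end{lemma}

Denote the estimation error in round $t$ by
\[
\bar u_t=\hat y_t-\ip{X_t}{\Theta^*}.
\]
Since $\|\Theta^*\|_F\le1$, we have $\Theta^*\in\mathcal C_t$ whenever $\sum_{s\le t}\bar u_s^2\le\beta_t$. This sum increases with $t$, so the single event $\sum_{t\le T}\bar u_t^2\le\beta_*$ validates every confidence set. This is why no maximal inequality is needed.

\subsection{Online Low Rank Linear Prediction}
The rank enters only through the size of the net. The next lemma is a variant of the covering bound of \citet{candes}, and shows that a net with $\log N\le H$ exists.

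\begin{lemma}[Covering Low-rank Matrices]\label{lem:net}
The set $S_r$ has a $\frac1T$-net with at most $(5T)^{(d_1+d_2)r}$ points.
\end{lemma}

The following lemma takes the place of steps (a)--(d).

\begin{lemma}[Estimation Error of EW under Squared Loss]\label{lem:ew}
Let $0<\eta\le1/4$. However the arms are chosen from the past,
\[
\E\exp\Big(\frac18\sum_{t=1}^T\bar u_t^2\Big)\le e\,N^{1/(4\eta)}.
\]
\end{lemma}

The intuition is as follows. The weight of the net point nearest to $\Theta^*$ starts at $1/N$ and never exceeds $1$. In a round with error $\bar u_t$, its logarithm tends to rise by about $\eta\bar u_t^2/2$ or more. There is therefore room for a total squared error of only about $2\eta^{-1}\log N$.

Theorem~\ref{thm:main} follows by applying Markov's inequality to Lemma~\ref{lem:ew} and then using Lemma~\ref{lem:ofu}. All proofs are in Appendix~\ref{app:main}.

\section{Low-rank Generalized Linear Bandit}
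LowGLOC is Algorithm~\ref{alg} with the negative log likelihood (NLL) loss $\ell_t(z)=m(z)-y_tz$. With $G=\sigma g+2c_\mu+2L_\mu$, its original tuning is $\log N\le H$ and
\begin{equation}\label{eq:tuningglm}
\eta=\frac{\kappa_\mu}{G^2},\qquad B=\frac H\eta+G,\qquad
\beta_t=1+\frac{4B}{\kappa_\mu}+\frac{32L_\mu}{\kappa_\mu^2}
\log\frac{\sqrt{8L_\mu}/\kappa_\mu+\sqrt{1+2B/\kappa_\mu}}{\delta}.
\end{equation}
Our $1+\beta_t$ is the $\beta_t^{\mathrm{GLB}}(\delta)$ of \citet{lu}. Only Lemma~\ref{lem:ew} has to be adapted.

\begin{lemma}[Estimation Error of EW under NLL Loss]\label{lem:ewglm}
Under Assumption~\ref{as:link}, let $0<\eta\le\min\{\kappa_\mu/(2\sigma^2),\,1/(2\kappa_\mu)\}$ and $\delta\in(0,0.25]$. With probability at least $1-\delta$,
\[
\sum_{t=1}^T\bar u_t^2\le\beta_*^{\mathrm{GLB}}:=\frac4{\kappa_\mu}\Big(\frac{\log N}\eta+2L_\mu\Big)+\frac{8\sigma^2}{\kappa_\mu^2}\log\frac1\delta .
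\]
\end{lemma}

\begin{thm}[Regret of LowGLOC]\label{thm:glm}
In the setting of Lemma~\ref{lem:ewglm}, suppose that $\beta_*^{\mathrm{GLB}}\le\beta_t\le\beta$ for all $t$. Then, with probability at least $1-\delta$,
\[
R_T\le2L_\mu\sqrt{(1+\beta)\,d_1d_2T\log_2\Big(1+\frac T{d_1d_2}\Big)}.
\]
The original tuning meets these conditions and gives
\[
R_T=\widetilde O\Bigg(\max\{1,L_\mu\}\,(d_1+d_2)^{3/2}\sqrt{\frac{L_\mu^2+c_\mu^2}{\kappa_\mu^2}\,rT\log\frac1\delta}\Bigg).
\]
\end{thm}

This is Theorem 3 of \citet{lu}, except that we display the leading Lipschitz factor, which occurs in their Lemma 13 but is suppressed in their theorem. Such a factor is needed for uniformity in $\mu$. Indeed, take $\mu(z)=L_\mu z$, $\mathcal X=\{\pm E\}$ and $\Theta^*\in\{\pm E\}$, where $E$ has rank one and unit norm. Then $(L_\mu^2+c_\mu^2)/\kappa_\mu^2=1$, yet the first round costs $2L_\mu$ for one choice of $\Theta^*$.

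\section{Conclusion \& Future Work}
We proved the regret bounds of LowLOC and LowGLOC from a volume count, a determinant bound and one supermartingale. The saving comes from using the stochastic reward model inside the analysis of EW, instead of first proving a guarantee for arbitrary bounded rewards.

The algorithms still maintain exponentially many weights. Our argument does not address whether an efficient method can match them on every arm set, or whether their rate is minimax optimal for small $r$.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{ay11}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}.

\bibitem[Abbasi-Yadkori et~al.(2012)]{ay12}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. In \emph{AISTATS}.

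\bibitem[Cand\`es and Plan(2011)]{candes}
Cand\`es, E.~J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57(4).

\bibitem[Clerico et~al.(2025)]{clerico}
Clerico, E., Flynn, H., Kot{\l}owski, W., and Neu, G. (2025). Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555.

\bibitem[Dani et~al.(2008)]{dani}
Dani, V., Hayes, T.~P., and Kakade, S.~M. (2008). Stochastic linear optimization under bandit feedback. In \emph{COLT}.

\bibitem[Hutter and Muchnik(2007)]{hutter}
Hutter, M. and Muchnik, A. (2007). On semimeasures predicting Martin-L\"of random sequences. \emph{Theoretical Computer Science}, 382(3). arXiv:0708.2319.

\bibitem[Jang et~al.(2021)]{jang}
Jang, K., Jun, K.-S., Yun, S.-Y., and Kang, W. (2021). Improved regret bounds of bilinear bandits using action space analysis. In \emph{ICML}.

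\bibitem[Juditsky et~al.(2008)]{juditsky}
Juditsky, A., Rigollet, P., and Tsybakov, A.~B. (2008). Learning by mirror averaging. \emph{Annals of Statistics}, 36(5):2183--2206.

\bibitem[Jun et~al.(2019)]{jun19}
Jun, K.-S., Willett, R., Wright, S., and Nowak, R. (2019). Bilinear bandits with low-rank structure. In \emph{ICML}.

\bibitem[Kirschner et~al.(2025)]{kirschner}
Kirschner, J., Krause, A., Meziu, M., and Mutn\'y, M. (2025). Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.

\bibitem[Lu et~al.(2020)]{lu}
Lu, Y., Meisami, A., and Tewari, A. (2020). Low-rank generalized linear bandit problems. arXiv:2006.02948.

\bibitem[Russo and Van~Roy(2013)]{russo}
Russo, D. and Van~Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}.

\bibitem[Vovk(1987)]{vovk}
Vovk, V. (1987). On a randomness criterion. \emph{Soviet Mathematics Doklady}, 35.

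\bibitem[Waudby-Smith and Ramdas(2020)]{waudby}
Waudby-Smith, I. and Ramdas, A. (2020). Confidence sequences for sampling without replacement. In \emph{NeurIPS}.

\bibitem[Zhang(2021)]{zhang}
Zhang, T. (2021). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. arXiv:2110.00871.
\end{thebibliography}

\appendix
\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Give the pairs $(U,W)\in\R^{d_1\times r}\times\R^{r\times d_2}$ the norm $\max\{\|U\|_{op},\|W\|_F\}$, and let $K$ be the unit ball. The map $(U,W)\mapsto UW$ sends $K$ into $S_r$, and it is onto by the singular value decomposition. It is $2$-Lipschitz on $K$, because
\[
\|UW-U'W'\|_F\le\|U-U'\|_{op}\|W\|_F+\|U'\|_{op}\|W-W'\|_F.
\]
Hence a maximal subset of $K$ with pairwise distances above $\frac1{2T}$ is mapped to a $\frac1T$-net of $S_r$. The balls of radius $\frac1{4T}$ around its points are disjoint and lie in $(1+\frac1{4T})K$. Comparing volumes, there are at most $(4T+1)^{(d_1+d_2)r}$ of them.
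\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ofu}]
Let $D=d_1d_2$, $x_t=\operatorname{vec}(X_t)$, $V_t=I+\sum_{s\le t}x_sx_s^\top$ and $w_t=x_t^\top V_{t-1}^{-1}x_t\in[0,1]$. For $\Theta\in\mathcal C_{t-1}$, the vector
$\big(\operatorname{vec}(\Theta),(\ip{X_s}\Theta-\hat y_s)_{s<t}\big)$
has length at most $\sqrt{1+\beta}$. Subtracting the vectors for $\widetilde\Theta_t$ and $\Theta^*$ shows that $\Delta_t=\operatorname{vec}(\widetilde\Theta_t-\Theta^*)$ satisfies $\Delta_t^\top V_{t-1}\Delta_t\le4(1+\beta)$. By optimism and Cauchy--Schwarz,
\[
\ip{X^*-X_t}{\Theta^*}\le x_t^\top\Delta_t\le2\sqrt{(1+\beta)w_t}.
\]
We have $\det V_t=(1+w_t)\det V_{t-1}$, and $w\le\log_2(1+w)$ on $[0,1]$. Since $\operatorname{tr}V_T\le D+T$, the AM--GM inequality for the eigenvalues of $V_T$ gives
\[
\sum_{t=1}^Tw_t\le\log_2\det V_T\le D\log_2(1+T/D).
\]
The claim follows from $\sum_t\sqrt{w_t}\le\sqrt{T\sum_tw_t}$.
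\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ew}]
Number the net so that $\|\Theta_1-\Theta^*\|_F\le1/T$. Fix a round $t$ and put $u_i=\ip{X_t}{\Theta_i-\Theta^*}$. Then $|u_i|\le2$, $|u_1|\le1/T$ and $\bar u_t=\sum_ip_{t,i}u_i$. The quantities $u_i$ and $p_{t,i}$ are constants under $\E_t$. The loss of expert $1$ minus the loss of expert $i$ is
\[
Z_i=u_1^2-u_i^2+2\varepsilon_t(u_i-u_1).
\]
Because the noise is $1$-sub-Gaussian,
\begin{equation}\label{eq:mgf}
\log\E_te^{Z_i/4}\le\frac{u_1^2-u_i^2}4+\frac{(u_i-u_1)^2}8
=\frac{3u_1^2-2u_1u_i-u_i^2}8\le\frac1T-\frac{u_i^2}8 .
\end{equation}
The weight update says that $p_{t,1}/p_{t+1,1}=\sum_ip_{t,i}e^{\eta Z_i}$. With $q=1/(4\eta)\ge1$, we get
\begin{equation}\label{eq:step}
\E_t\Big[\Big(\frac{p_{t,1}}{p_{t+1,1}}\Big)^q\Big]
\le\sum_ip_{t,i}\,\E_te^{Z_i/4}
\le e^{1/T}\sum_ip_{t,i}\,e^{-u_i^2/8}
\le e^{1/T}e^{-\bar u_t^2/8}.
\end{equation}
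The first inequality uses convexity of $x^q$. The last uses concavity of $e^{-u^2/8}$ on $[-2,2]$, where its second derivative $(u^2-4)e^{-u^2/8}/16$ is nonpositive.

By \eqref{eq:step}, the process
\[
M_t=p_{t+1,1}^{-q}\exp\Big(\frac18\sum_{s\le t}\bar u_s^2-\frac tT\Big)
\]
satisfies $\E_tM_t\le M_{t-1}$. Thus $\E M_T\le M_0=N^q$, and the lemma follows from $p_{T+1,1}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ew} and Markov's inequality,
\[
\mathbb P\Big(\sum_{t=1}^T\bar u_t^2>\beta_*\Big)\le e\,N^{1/(4\eta)}e^{-\beta_*/8}=\delta .
\]
Outside this event $\Theta^*$ lies in every $\mathcal C_t$, and Lemma~\ref{lem:ofu} gives the first bound.

In the tuning \eqref{eq:tuning} we have $\eta\le1/8$. We also have $\beta_t\ge\beta_*$, because $B\ge\eta^{-1}\log N$ and $\sqrt8>e$. Finally, $\beta_t=O\big((d_1+d_2)r\log(9T)\log(2T/\delta)\big)$ and $2\sqrt{d_1d_2}\le d_1+d_2$. Since $\log(1/\delta)\ge1$, the second bound follows.
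\end{proof}

\section{Proof for Theorem~\ref{thm:glm}}
In this section we abbreviate $\kappa=\kappa_\mu$, $L=L_\mu$ and $c=c_\mu$. Note that $\kappa\le L$.

\begin{proof}[Proof of Lemma~\ref{lem:ewglm}]
Define $\Theta_1$ and $u_i$ as in the proof of Lemma~\ref{lem:ew}. Put $z=\ip{X_t}{\Theta^*}$ and $\psi(u)=m(z+u)-m(z)-\mu(z)u$. Since $z$ and $z+u_i$ lie in $[-1,1]$, Assumption~\ref{as:link} gives $\kappa u_i^2/2\le\psi(u_i)\le Lu_i^2/2$. The loss difference is now
\[
Z_i=\psi(u_1)-\psi(u_i)+\varepsilon_t(u_i-u_1).
\]
With $\lambda=\kappa/(2\sigma^2)$, the counterpart of \eqref{eq:mgf} is
\[
\frac1\lambda\log\E_te^{\lambda Z_i}
\le\frac{Lu_1^2-\kappa u_i^2}2+\frac{\kappa(u_i-u_1)^2}4
=\frac{(2L+\kappa)u_1^2-2\kappa u_1u_i-\kappa u_i^2}{4}
\le\frac{2L}T-\frac{\kappa u_i^2}4 .
\]
Let $q=\lambda/\eta\ge1$. Applying the triangle inequality for the conditional $q$-norm to $p_{t,1}/p_{t+1,1}=\sum_ip_{t,i}e^{\eta Z_i}$ gives
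\[
\Big(\E_t\Big[\Big(\frac{p_{t,1}}{p_{t+1,1}}\Big)^q\Big]\Big)^{1/q}
\le\sum_ip_{t,i}\big(\E_te^{\lambda Z_i}\big)^{1/q}
\le e^{2\eta L/T}\sum_ip_{t,i}\,e^{-\eta\kappa u_i^2/4}
\le e^{2\eta L/T}e^{-\eta\kappa\bar u_t^2/4}.
\]
The last step holds because $e^{-\eta\kappa u^2/4}$ is concave on $[-2,2]$ when $\eta\kappa\le1/2$. Raising to the power $q$ shows that
\[
M_t=p_{t+1,1}^{-q}\exp\Big(\frac{\lambda\kappa}4\sum_{s\le t}\bar u_s^2-\frac{2\lambda Lt}T\Big)
\]
satisfies $\E_tM_t\le M_{t-1}$. As before, $\E\exp\big(\frac{\lambda\kappa}4\sum_{t\le T}\bar u_t^2\big)\le e^{2\lambda L}N^{\lambda/\eta}$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
On the event of Lemma~\ref{lem:ewglm}, $\Theta^*$ lies in every $\mathcal C_t$. The regret in round $t$ is at most $L\ip{X^*-X_t}{\Theta^*}$, so Lemma~\ref{lem:ofu} gives the first bound.

In the tuning \eqref{eq:tuningglm} we have $G^2\ge2\sigma^2$ and $G\ge2L\ge2\kappa$, so $\eta$ meets both conditions of Lemma~\ref{lem:ewglm}. Moreover $B\ge\eta^{-1}\log N+2L$ and $\sigma^2\le L$, so $\beta_t\ge\beta_*^{\mathrm{GLB}}$. From $B\le2HG^2/\kappa$ and $G^2=O(L\log(2T/\delta)+L^2+c^2)$ we obtain
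\[
1+\beta_t=\widetilde O\Big(\frac{L+L^2+c^2}{\kappa^2}\,(d_1+d_2)r\log\frac1\delta\Big).
\]
The second bound follows because $L^2(L+L^2+c^2)\le2\max\{1,L\}^2(L^2+c^2)$.
\end{proof}

\end{document}
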